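# Posterior Contraction Rates for Elliptic Copulae with Known or Unknown Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elliptic copula with full rank scaling matrix depends on one unknown function of one variable, which also enters through the marginal quantiles. Sancetta (2008) studied posterior consistency in this problem. We obtain almost sure rates in total variation for Dirichlet process priors, in any fixed dimension, under lower bounds on the base density and on the prior of the scaling matrix. For the copula of a Gaussian scale mixture whose mixing variable has finite moments of some positive and some negative order, the rate is $(\ln n)^{3/2}/\sqrt n$. A second prior, with one more parameter, attains $(\ln n)^3/\sqrt n$ on that class. It also adapts, at rate $(\ln^3n/n)^{\beta/(2\beta+1)}$, to generators with power type tails and smoothness $\beta>1$ on a logarithmic scale, and this power of $n$ is minimax. When the marginals are continuous but unknown, the posterior given the ranks attains each rate up to one further factor $\ln n$. Both posteriors are consistent at every elliptic copula density in the Kullback-Leibler support of these priors.

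**Key Words:** Adaptation, Dirichlet process, elliptic copula, posterior contraction, rank likelihood.

## 1 Introduction

A copula describes the dependence in a random vector separately from its marginals. Unrestricted copula densities can only be estimated at rates that deteriorate with the dimension (e.g. Autin et al., 2010). Elliptic copulae (Fang et al., 2002) are determined by a correlation matrix and a univariate generator, so one may hope for univariate rates. Such rates are available for elliptic *densities* (e.g. Liebscher, 2005, Battey and Linton, 2014). The copula problem is harder, because the transformation that makes the data elliptic depends on the unknown generator.

Sancetta (2008) put a prior on the mixing law of a Gaussian scale mixture. His main result, Theorem 5, asserts strong consistency under a moment condition on the true mixing law and tail conditions on the prior, and gives no rate. Derumigny and Fermanian (2022) give conditions for identifiability of the generator and propose estimators, and Liang (2023) proposes a Bayesian estimator. We know of no posterior contraction rate for an elliptic copula with unknown generator.

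For unknown marginals, Hoff (2007) advocated the rank likelihood. Consistency of the resulting posterior at almost every parameter value is known in several models (Murray et al., 2013, Feldman and Gu, 2026), and Nazari and Arashi (2026) study rates for Gaussian copulae. Liu (2026) proves consistency of a plug-in posterior for compact families whose log densities have a logarithmic envelope. The families considered here are not compact and have no such envelope.

The goal of this paper is to replace consistency by rates that are optimal up to logarithms and whose exponents do not depend on the dimension. We do so for Gaussian scale mixtures under a weak moment condition and for Hölder generators with power type tails, both with known marginals and from ranks alone. The rates need no upper bound on the prior tails of the scaling matrix or of the mixing law.

The general scheme of tests and prior mass is that of Schwartz (1965) and Ghosal et al. (2000). Moment matching is taken from Ghosal and van der Vaart (2001), and the correction of a mixing density for higher smoothness from Rousseau (2010) and Kruijer et al. (2010). Two further arguments are needed here. One uses an observable functional of the copula to control the unknown quantile function. The other builds tests from ranks at nearly the accuracy available with known marginals.

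We first recall some background. Section 2 states and discusses the results, and Section 3 proves them.

### 1.1 Background on Elliptic Copulae

Fix $K\ge2$ and let $\mathcal C$ be the set of positive definite $K\times K$ correlation matrices. Let $X=e^{\rho}\Sigma^{1/2}S$, where $\Sigma\in\mathcal C$, $S$ is uniform on the unit sphere, and the log radius $\rho$ is independent of $S$ with density $p$. Specifying $p$ is equivalent to specifying the generator. We have
$$Y_k:=\ln|X_k|=\rho+\eta_k,$$
where each $\eta_k$ has density $\kappa(z)\propto e^z(1-e^{2z})^{(K-3)/2}$ on $z<0$. Write $h=p*\kappa$, $H$ and $Q$ for the density, distribution function and quantile function of $Y_k$. If $U$ is the vector of probability transforms of $X$, then $W_k:=|2U_k-1|=H(Y_k)$.

For $u\in(0,1)^K$ with no coordinate equal to $1/2$, put
$$y_k=Q(|2u_k-1|),\qquad x_k=\operatorname{sign}(2u_k-1)e^{y_k},\qquad r=r(u)=\tfrac12\ln(x'\Sigma^{-1}x).$$
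By a change of variables, $U$ has density
$$c(u)=\gamma_K(\det\Sigma)^{-1/2}\,p(r)\prod_{k=1}^K\frac{e^{y_k-r}}{h(y_k)},\tag{1}$$
where $\gamma_K$ depends only on $K$. By an elliptic copula density we always mean a function of this form.

### 1.2 Example of a Scale Mixture

Suppose returns have the copula of $e^{\tau}Z$, where $Z\sim N(0,\Sigma)$ and the independent log volatility $\tau$ equals $0$ with probability $w$ and $s$ otherwise. As $s\to\infty$, the event $\{W_1\le w<W_2\}$ has vanishing probability, and $Q$ develops an arbitrarily steep rise at $w$. Hence the copula density can be very irregular inside the cube, at a place which is unknown. The example also shows the remedy: a steep rise of $Q$ is revealed by a shortage of observations with $W_1\le w<W_2$.

## 2 Estimation Problem

Let $\xi=\frac12\ln\chi^2_K$. Its density is $q(z)\propto\exp\{Kz-e^{2z}/2\}$. For an integer $m\ge1$ and a probability measure $P$ on $\mathbb R$, define
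$$p_{m,P}(r)=\int q_m(r-s)P(ds),\qquad q_m(z)=mq(mz).$$
Let $\Theta$ be the set of triples $\theta=(\Sigma,m,P)$, and let $c_\theta$ be (1) with $p=p_{m,P}$. When $m=1$, this is the copula density of $e^\tau Z$ with $\tau\sim P$, that is, of $Z/\sqrt V$ with $V=e^{-2\tau}$.

The case $m=1$ is the model of Sancetta (2008), after two corrections to his Theorem 1. First, a Gaussian copula does not depend on scale, so the mixing must be done before the marginals are transformed, as in (1). Second, Gaussian mixtures do not exhaust the elliptic class. Their copula densities are positive, while that of the uniform law on a ball vanishes near the corners of the cube. The parameter $m$ serves to reach the rest of the class.

### 2.1 Nonparametric Bayesian Estimation

Let $U_1,U_2,\dots$ be iid with elliptic copula density $c_0$, given by $\Sigma_0\in\mathcal C$ and $p_0$. For a prior $\Pi$ on $\Theta$, the posterior is
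$$\Pi_n(d\theta)\propto\prod_{i=1}^nc_\theta(U_i)\,\Pi(d\theta).$$
We write $\mathcal D(\nu,G)$ for the Dirichlet process with total mass $\nu$ and mean $G$, and $|\cdot|_\infty$ for the largest absolute entry of a matrix.

### 2.2 Consistency and Contraction of Posterior

Define $A_\epsilon=\{\theta:\|c_\theta-c_0\|_1>\epsilon\}$ and $D(c_0,c)=\int c_0\ln(c_0/c)$. The density $c_0$ is in the Kullback-Leibler support of $\Pi$ if $\Pi(D(c_0,c_\theta)<\epsilon)>0$ for all $\epsilon>0$. The first two conditions below concern the prior. The last two are alternative conditions on the truth.

**Condition 1** *For some $a>0$ and all large $x$, $\Pi(m>x)\le\exp\{-ax\ln^3x\}$.*

**Condition 2** *Under $\Pi$, the parameters $\Sigma,m,P$ are independent and, for some $a>0$:*

*(i.) $\Pi(|\Sigma-\Sigma_0|_\infty\le\zeta)\ge\zeta^a$ for all small $\zeta$;*

*(ii.) $P\sim\mathcal D(\nu,G)$, where $G$ has a density bounded below by $a^{-1}e^{-a|s|}$;*

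*(iii.) either $m=1$ (the Gaussian prior), or $\Pi(m=j)\propto\exp\{-j\ln^3j\}$ for $j\ge1$ (the full prior).*

**Condition 3** *$p_0=p_{1,P_0}$, where $\int e^{\alpha|s|}P_0(ds)<\infty$ for some $\alpha>0$.*

For $\beta>1$, put $l=\lceil\beta\rceil-1$. Let $\mathcal H(\beta,B)$ be the set of densities $p=e^{\ell}$ on $\mathbb R$ such that $\ell',\dots,\ell^{(l)}$ are bounded in absolute value by $B$,
$$|\ell^{(l)}(r)-\ell^{(l)}(s)|\le B|r-s|^{\beta-l},\qquad\text{and}\qquad\operatorname{sign}(r)\ell'(r)\le-1/B\ \text{ for }|r|\ge B.$$

**Condition 4** *$p_0\in\mathcal H(\beta,B)$ for some $\beta>1$ and $B<\infty$.*

**Theorem 5** *(i.) Under Condition 1, if $c_0$ is in the Kullback-Leibler support of $\Pi$, then $\Pi_n(A_\epsilon)\to0$ a.s. for every $\epsilon>0$.*

*(ii.) Under Conditions 2 and 3, $\Pi_n(A_{C\epsilon_n})\to0$ a.s. for some constant $C$, where*
$$\epsilon_n=\frac{(\ln n)^{3/2}}{\sqrt n}\ \text{ for the Gaussian prior},\qquad\epsilon_n=\frac{(\ln n)^3}{\sqrt n}\ \text{ for the full prior}.$$

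*(iii.) Under Conditions 2 and 4, with the full prior, the same holds with*
$$\epsilon_n=(\ln^3n/n)^{\beta/(2\beta+1)}.$$

The support condition in (i.) is easy to check. Let $\Theta_1$ be the set of $\theta$ for which $P$ has a finite mean. Give it the product topology, with the $L_1$ Wasserstein distance for $P$. The *Wasserstein support* of $\Pi$ is the set of points of $\Theta_1$ all of whose neighbourhoods have positive mass.

**Proposition 6** *The density $c_0$ is in the Kullback-Leibler support of $\Pi$ in either of the following cases:*

*(i.) $c_0=c_{\theta_0}$ for some $\theta_0$ in the Wasserstein support;*

*(ii.) $\int p_0(r)\{|r|+\ln^+p_0(r)\}dr<\infty$, and the Wasserstein support contains every $(\Sigma_0,m,P)\in\Theta_1$.*

*The full prior of Condition 2 has the support required in (ii.) if $G$ has a finite mean.*

The rates in Theorem 5(ii.) are parametric up to logarithms. The power of $n$ in (iii.) cannot be improved either.

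**Theorem 7** *Fix $\Sigma_0\in\mathcal C$, $\beta>1$ and a sufficiently large $B$. With the infimum over all estimators based on $U_1,\dots,U_n$,*
$$\liminf_{n\to\infty}\ n^{\beta/(2\beta+1)}\inf_{\hat c}\sup_{p_0\in\mathcal H(\beta,B)}\mathbb E_0\|\hat c-c_0\|_1>0.$$

#### 2.2.1 Remarks on Conditions 1 and 2

Condition 1 is void when $m=1$. Hence, for Gaussian mixtures, Kullback-Leibler support alone gives strong consistency for any prior. Sancetta's Condition 4 bounds the prior tails of $V$ and of $1/\det\Sigma$, and it has no counterpart in Theorem 5. Condition 2(i.) holds for every prior with a positive continuous density on $\mathcal C$. The full prior does not depend on $\beta$, $B$ or $n$.

#### 2.2.2 Remarks on Conditions 3 and 4

Condition 3 says that $\mathbb E(V^\alpha+V^{-\alpha})<\infty$ for some $\alpha>0$. It covers Gaussian and Student copulae and finite scale mixtures. Condition 4 allows generators that are neither monotone nor infinitely differentiable, but it requires power type tails.

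Sancetta asks for a moment of $V$ of order greater than $K/2$, and imposes nothing near $V=0$. Some restriction there is needed. For the densities (1), his Theorem 5 fails as stated, and Wasserstein support cannot be replaced by weak support in Proposition 6(i.).

**Proposition 8** *Let $c_0\equiv1$, corresponding to $\Sigma_0=I$ and $V=1$. There is a prior with $\Sigma=I$ and $m=1$ under which the true mixing law is in the weak support, the prior mean law of $V$ has an exponential upper tail, and $\Pi_n(A_\epsilon)\to1$ a.s. for some $\epsilon>0$.*

### 2.3 Contraction when the Marginals are Unknown

Suppose now that the observations are iid with copula density $c_0$ and arbitrary continuous marginals. Their array $R_n$ of coordinatewise ranks is a.s. that of $U_1,\dots,U_n$. The posterior given $R_n=\mathbf r$ is
$$\hat\Pi_n(d\theta)\propto\mathbb P_\theta(R_n=\mathbf r)\,\Pi(d\theta).$$
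Unlike the plug-in posterior in Sancetta's Theorem 12, it needs no estimator of the marginals.

**Theorem 9** *Under the same respective conditions, all three parts of Theorem 5 hold for $\hat\Pi_n$, with $\epsilon_n$ replaced by $\epsilon_n\ln n$ in (ii.) and (iii.).*

### 2.4 Further Remarks

In the rate statements, the proofs give a remaining posterior mass that is eventually below $1/n$. By convexity, the posterior mean, which is itself a copula density, converges at the same rates. The probability bounds behind part (iii.) are uniform over $\mathcal H(\beta,B)$. We do not claim that the powers of $\ln n$ are sharp. Smoothness $\beta\le1$, growing dimension and computation are not treated.

## 3 Proofs

Each main proof is given first and is followed by the lemmata it uses. We start with notation and elementary facts.

**Notation 10** *The set $\mathcal C_0$ is a fixed compact neighbourhood of $\Sigma_0$ in $\mathcal C$. Constants $C$, and those implied by $\lesssim$, may depend on $K$, $\Sigma_0$, the prior and the bounds in Conditions 3 and 4. They do not depend on $n,t,\delta,M$. The crossing function of an elliptic copula is*
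$$b(w)=\mathbb P(W_1\le w<W_2),$$
*written $b_\theta$ for $c_\theta$ and $b_0$ for $c_0$. For $0<t\le1/4$ and $M\ge1$,*
$$N=N(t)=\int_0^1\frac{dw}{b_0(w)+t}\in[1,1/t],\qquad L=\ln(M/t),$$
$$\Theta(t,M)=\{\theta:\ \Sigma\in\mathcal C_0,\ m\le M,\ b_\theta(w)\ge b_0(w)/8\text{ whenever }b_0(w)\ge t\}.$$
*For $U\sim c_0$, $\Omega(\delta)$ is the supremum of the $L_1$ distance between the densities of $U$ and of $\Gamma(U)=(\Gamma_1(U_1),\dots,\Gamma_K(U_K))$. The supremum is over increasing piecewise linear bijections $\Gamma_k$ of $[0,1]$ with $\int|\Gamma_k'-1|\le2\delta$.*

**Lemma 11** *(i.) Uniformly in $\Sigma\in\mathcal C_0$, we have $0\le r-\max_ky_k\lesssim1$, and $r$ is Lipschitz in $y$ for fixed signs.*

*(ii.) If $\theta\in\Theta$ has $m\le M$, then $p,h,H$ extend analytically to $|\operatorname{Im}z|\le1/(4M)$. There, $|H|\lesssim1$, $|p|+|h|\lesssim M$ and $|p'|+|h'|\lesssim M^2$.*

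*(iii.) For every elliptic copula density, $b$ is 1-Lipschitz and $0<b(w)\le\min(w,1-w)$ on $(0,1)$. For $j\ne k$, $\mathbb P(U_j>\frac12,U_k>\frac12)=\frac14+\arcsin(\Sigma_{jk})/(2\pi)$. If $h$ is continuous, then*
$$b(w)\le h(Q(w)).\tag{2}$$

**Proof.** Part (i.) follows from $\max_kx_k^2\le x'\Sigma^{-1}x\lesssim\max_kx_k^2$ and differentiation. For (ii.), both $p$ and $h$ are location mixtures of $q_m$, and
$$|q(z)|\lesssim\exp\{K\operatorname{Re}z-e^{2\operatorname{Re}z}/4\}\quad\text{for }|\operatorname{Im}z|\le1/2.\tag{3}$$
Cauchy's estimates and integration give the stated bounds.

For (iii.), write $b(w)=w-\mathbb P(W_1\le w,W_2\le w)$. The last probability is increasing and 2-Lipschitz, and $b(0)=b(1)=0$. Next,
$$(X_1,X_2)=\bar R\,(\cos\vartheta,\cos(\vartheta-\vartheta_0)),$$
where $\cos\vartheta_0=\Sigma_{12}$ and $\vartheta$ is a uniform angle independent of $\bar R$. This gives the classical orthant formula. It also gives positivity of $b$, because $\vartheta_0\notin\pi\mathbb Z$. Condition on $\bar R$ and put $z=e^y/\bar R$. The probability of $\{Y_1\le y<Y_2\}$ is zero if $z\ge1$. Otherwise it is at most
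$$\frac2\pi\arcsin z\le\frac2\pi\frac z{\sqrt{1-z^2}},$$
which is the conditional density of $Y_1$ at $y$. Integration over $\bar R$ proves (2). ■

### 3.1 Proof of Theorem 5

**Proof of Theorem 5.** Let $I_n=\int\prod_{i\le n}(c_\theta/c_0)(U_i)\,\Pi(d\theta)$. Suppose that numbers $x_n\ge\ln^2n$, $M_n$, $\bar\epsilon_n$ and tests $\psi_n\in\{0,1\}$ satisfy
$$I_n\ge e^{-x_n/2}\quad\text{eventually, a.s.},\tag{4}$$
$$\Pi(m>M_n)+\mathbb E_0\psi_n+\sup_{\theta\in A_{\bar\epsilon_n},\,m\le M_n}\mathbb E_\theta(1-\psi_n)\lesssim e^{-x_n}.\tag{5}$$
By Fubini's Theorem, $\mathbb E_0[(1-\psi_n)I_n\Pi_n(A_{\bar\epsilon_n})]\lesssim e^{-x_n}$. Markov's inequality and the Borel-Cantelli lemma then give $\Pi_n(A_{\bar\epsilon_n})\le e^{-x_n/4}$ eventually, a.s.

For (i.), fix a small $\delta$ and set $t=120\delta$ and $M_n=\lfloor\delta^2n/(N\ln^3n)\rfloor$. For large $n$,
$$NM_nL^2\ln n\le n\delta^2.\tag{6}$$
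By Lemma 17, $tN(t)+\delta$ is arbitrarily small for small $\delta$. Lemma 12 and Condition 1 therefore give (5) with $\bar\epsilon_n=\epsilon$ and $x_n=\gamma n$, for some $\gamma>0$. Kullback-Leibler support gives (4) for every $\gamma>0$, by Jensen's inequality and the strong law (see also Barron et al., 1999).

For (ii.) and (iii.), put $m_n=\lceil(n/\ln^3n)^{1/(2\beta+1)}\rceil$, $\delta=C_3\epsilon_n$ and $t=\delta/\ln n$, and choose:

| Case | $x_n$ | $M_n$ |
|---|---|---|
| (ii.), Gaussian prior | $C_1\ln^3n$ | $1$ |
| (ii.), full prior | $C_1\ln^3n$ | $C_2\ln^3n$ |
| (iii.) | $C_1m_n\ln^3n$ | $C_2m_n$ |

Lemma 14 gives (4) for large $C_1$. For large $C_2$, $\Pi(m>M_n)\lesssim e^{-x_n}$. By Lemma 17, $N\lesssim\ln n$, so $NM_nL^2\lesssim M_n\ln^3n\lesssim n\epsilon_n^2$. For large $C_3$, Lemma 12 gives (5) with $\bar\epsilon_n\lesssim tN+\delta\lesssim\epsilon_n$. ■

#### 3.1.1 Statement and Proof of Lemma 12

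**Lemma 12** *There is a constant $C$ with the following property. If $NML^2\le n\delta^2$ and $C\delta^2\le t$, there is a test of $c_0$ against $\{\theta:m\le M,\ \|c_\theta-c_0\|_1>C(tN+\delta)\}$ with error probabilities at most $Ce^{-n\delta^2}$.*

The proof rests on an entropy bound which does not restrict the support of $P$.

**Lemma 13** *The set $\{c_\theta:\theta\in\Theta(t,M)\}$ is covered by $\exp\{CNML^2\}$ balls of $L_1$ radius $CtN$ with centres in the set.*

**Proof.** Divide $[0,1]$ into $\lceil N\rceil$ closed intervals, on each of which $\int dw/(b_0+t)\le1$. As $b_0$ is 1-Lipschitz, $b_0+t$ varies by a factor at most $e$ on each. Call an interval good if $b_0\ge t$ throughout. Any other interval has length at most $2et$. For $\theta\in\Theta(t,M)$, (2) gives
$$h(Q(w))\ge(b_0(w)+t)/16\quad\text{whenever }b_0(w)\ge t.\tag{7}$$
Since $Q'=1/h(Q)$, the function $Q$ increases by at most 16 on a good interval.

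Number the good intervals from left to right, and let $a_j$ be the value of $Q$ at the left end of the $j$th. The *summary* of $\theta$ consists of:

- the matrix $\Sigma$;
- the numbers $e^{a_j-a_{j+1}}\in(0,1]$;
- the functions $H(a_j+\cdot)$, $h(a_j+\cdot)$ and $p(a_j+\cdot)$ on $[0,C]$, for a large constant $C$.

Suppose two parameters have summaries within $\zeta$ of each other in the supremum norm. By (7), their values of $Q(w)-a_j$ on the $j$th interval differ by at most $16\zeta/t$.

Take $u$ such that every $|2u_k-1|$ is in a good interval, say the $j_k$th, and let $j=\max_kj_k$. The numbers
$$e^{y_k-a_j}=e^{y_k-a_{j_k}}\prod_{i=j_k}^{j-1}e^{a_i-a_{i+1}}$$
differ between the two parameters by $O(\zeta/t+N\zeta)=O(\zeta/t)$, and the largest of them lies in $[1,e^{16}]$. Hence $r-a_j\in[0,C]$, and both $r-a_j$ and $e^{y_k-r}$ differ by $O(\zeta/t)$. By Lemma 11(ii.), $p(r)$ and $h(y_k)$ differ by $O(M^2\zeta/t)$. By (1) and (7), the densities differ at $u$ by $O(M^3\zeta t^{-K-2})$.

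The remaining $u$ have probability $O(tN)$ under any copula. With $\zeta=t^{K+3}/M^3$, the $L_1$ distance is therefore $O(tN)$.

We count summaries as Kolmogorov and Tikhomirov (1961) count analytic functions. By Lemma 11(ii.), each function is determined within $\zeta$ by $O(L)$ Taylor coefficients, each given to $O(L)$ binary digits, at $O(M)$ points spaced $1/(8M)$ apart. There are $O(N)$ functions, and the other entries require $O(NL)$ digits. Choose one centre in each nonempty class. ■

**Proof of Lemma 12.** The test rejects if either of two stages does.

*Control outside $\Theta(t,M)$.* If $\Sigma\notin\mathcal C_0$, some bivariate orthant probability differs from its true value by at least a fixed positive amount. Reject if an empirical orthant frequency deviates from its true value by half that amount.

Next consider the multiples $w_j$ of $t/16$ for which $b_0(w_j)\ge t/2$. Reject if, for one of them, the frequency of $\{W_1\le w_j<W_2\}$ is below $b_0(w_j)/2$. Suppose $b_0(w)\ge t$ and $b_\theta(w)<b_0(w)/8$. By the Lipschitz property, a grid point within $t/16$ of $w$ satisfies
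$$b_0(w_j)\ge\tfrac{15}{16}b_0(w),\qquad b_\theta(w_j)\le\tfrac3{16}b_0(w)\le b_0(w_j)/5.\tag{8}$$
By Chernoff's bounds, the errors of this stage, against all $\theta\notin\Theta(t,M)$ with $m\le M$, are $O(t^{-1}e^{-nt/C'})$ for a constant $C'$. This is $O(e^{-n\delta^2})$ under the hypotheses.

*Control inside $\Theta(t,M)$.* Let $c_j$, $j\ge1$, be the centres from Lemma 13 and, following Yatracos (1985), put $E_j=\{c_j>c_0\}$. Reject if the frequency of some $E_j$ exceeds $\mathbb P_0(E_j)+C''\delta$. For large $C''$, Hoeffding's inequality and a union bound control the error under $c_0$. If $c_j$ is the centre nearest to $c_\theta$, then
$$\mathbb P_\theta(E_j)-\mathbb P_0(E_j)\ge\tfrac12\|c_\theta-c_0\|_1-O(tN),$$
and Hoeffding's inequality controls the error under $c_\theta$. ■

#### 3.1.2 Statement and Proof of Lemma 14

**Lemma 14** *In the setting of Theorem 5(ii.) put $m_*=1$, and in that of (iii.) put $m_*=m_n$. For large $n$, there is $\theta_*=(\Sigma_0,m_*,P_*)$ with $\|c_{\theta_*}-c_0\|_1\lesssim\epsilon_n$. Moreover, $I_n\ge\exp\{-Cm_*\ln^3n\}$ eventually, a.s.*

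Two intermediate results are needed. A star marks the objects belonging to $\theta_*$.

**Lemma 15** *Assume Condition 2. Let $\theta_*=(\Sigma_0,m_*,P_*)$, where $m_*\le n$ and $\int e^{\alpha|s|}P_*(ds)\lesssim1$ for a fixed $\alpha>0$. For large $n$,*
$$\Pi(\|c_\theta-c_*\|_1\le n^{-4})\ge\Pi(m=m_*)\exp\{-Cm_*\ln^3n\}.$$

**Proof.** Fix $m=m_*$. Let $\|\cdot\|=\|\cdot\|_1+\|\cdot\|_\infty$, $t=n^{-9}$ and $\zeta=n^{-8}t^{K+2}$. We first show that it is enough to have
$$|\Sigma-\Sigma_0|_\infty\le\zeta,\qquad\|p-p_*\|\le\zeta.\tag{9}$$
Under (9), $|H-H_*|$ and $|h-h_*|$ are at most $\zeta$. If $h_*(Q_*(w))\ge2t$, then $h\ge t$ within distance $\zeta/t$ of $Q_*(w)$, so $|Q(w)-Q_*(w)|\le\zeta/t$. When this applies to all coordinates of $u$, (1) and Lemma 11 give
$$|c_\theta(u)-c_*(u)|\lesssim m^3\zeta t^{-K-2}\le n^{-5}.$$
Under any copula, the other $u$ have probability at most $K\sqrt{2t}\int\sqrt{h_*}\lesssim n^{-9/2}$, because $h_*$ has a bounded exponential moment. Hence (9) suffices.

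The condition on $\Sigma$ has prior probability at least $n^{-C}$. For $P$, put $\zeta_1=\zeta/n^3$. Condition $P_*$ on $[-T,T]$, where $T\lesssim\ln n$ is such that the discarded mass is at most $\zeta_1$. Divide $[-T,T]$ into $O(mT)$ intervals of length at most $1/(8m)$. On each, Carathéodory's theorem gives a measure with at most $d+1$ atoms and the same moments of orders $0,\dots,d$.

By (3) and Cauchy's estimates, $\|q_m^{(j)}\|\lesssim m\,j!\,(4m)^j$. Taylor expansion shows that these replacements change $p_*$ by $O(m\zeta_1+m2^{-d})$ in norm. This is at most $\zeta/2$ for some $d\lesssim\ln n$.

Group the atoms into the cells $E_1,\dots,E_J$ of a grid of mesh $\zeta_1$, where $J\lesssim m\ln^2n$. Call their masses $\pi_1,\dots,\pi_J$. Let $E_0$ be the rest of the line, with $\pi_0=0$. The vector $(P(E_j))$ is obtained by normalizing independent gamma variables $g_j$ with shapes $\alpha_j=\nu G(E_j)\in[n^{-C},\nu]$. Direct integration gives
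$$\Pr(\pi_j<g_j<\pi_j+\zeta_1)\gtrsim\alpha_j\zeta_1^{\nu+1}.$$
All these events occur together with probability at least $\exp\{-Cm\ln^3n\}$. When they do, $\sum_j|P(E_j)-\pi_j|\le2(J+1)\zeta_1$, and so
$$\|p-p_*\|\le\zeta/2+O(m^2\zeta_1+mJ\zeta_1)\le\zeta.\qquad■$$

**Lemma 16** *Assume Condition 4. Let $c$ be the copula density given by $\Sigma_0$ and a positive density $p$, and let $\gamma=\sup|\ln(h/h_0)|$. Uniformly in $u$,*
$$|r(u)-r_0(u)|\lesssim\gamma,\qquad\ln\frac{c(u)}{c_0(u)}=\ln\frac{p}{p_0}(r(u))+O(\gamma).$$
*In particular, $\sup|\ln(c/c_0)|\lesssim\sup|\ln(p/p_0)|$.*

**Proof.** Since $\ln p_0$ is Lipschitz, so is $\ln h_0$, and $p_0\lesssim h_0$. Let $F_0$ be the distribution function of $p_0$. Condition 4 gives $1-F_0\lesssim p_0$ on $[0,\infty)$ and $F_0\lesssim p_0$ on $(-\infty,1]$.

For $y\ge0$, we get $1-H_0(y)=\mathbb E(1-F_0)(y-\eta_1)\lesssim h_0(y)$. For $y\le0$, use $\Pr(\eta_1\le z)\lesssim\kappa(z)$ on $z\le-1$ to get $H_0(y)\le F_0(y+1)+Ch_0(y)\lesssim h_0(y)$. Hence the derivative of $\ln\{H_0/(1-H_0)\}$ is bounded away from zero.

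The functions $\ln\{H/(1-H)\}$ and $\ln\{H_0/(1-H_0)\}$ differ by at most $2\gamma$. Therefore $\sup|Q-Q_0|\lesssim\gamma$. Insert this in (1), using Lemma 11(i.) and the Lipschitz property of $\ln p_0$ and $\ln h_0$. Finally, $\gamma\le\sup|\ln(p/p_0)|$. ■

**Proof of Lemma 14.** Under Condition 3, take $P_*=P_0$, so that $c_*=c_0$.

Under Condition 4, $|p_0^{(j)}|\lesssim p_0$ for $j\le l$, and
$$|p_0^{(l)}(r+z)-p_0^{(l)}(r)|\lesssim p_0(r)e^{B|z|}|z|^{\beta-l}.$$
For large $m$ and $0\le j\le l$, Taylor expansion gives
$$q_m*p_0^{(j)}=\sum_{i=0}^{l-j}\frac{\mathbb E(-\xi)^i}{i!\,m^i}\,p_0^{(i+j)}+O(m^{j-\beta}p_0).$$
Let $d_0=1,d_1,\dots$ be the Taylor coefficients of $1/\mathbb Ee^{-z\xi}$ at zero, and put $g=\sum_{j\le l}d_jm^{-j}p_0^{(j)}$. For large $m$, $g$ is a probability density bounded by $2p_0$. The terms of orders $1,\dots,l$ cancel in $q_m*g$, so $q_m*g=p_0\{1+O(m^{-\beta})\}$. Take $m=m_*$ and let $P_*$ have density $g$. By Lemma 16, $\sup|\ln(c_*/c_0)|\lesssim m_*^{-\beta}$.

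In both cases, $\gamma:=\sup|\ln(c_*/c_0)|$ satisfies $\gamma\lesssim\epsilon_n$ and $n\gamma^2\lesssim m_*\ln^3n$. For large $n$, we have $c_0\le2c_*$ and $\mathbb E_0(c_0/c_*)\le1+4\gamma^2$. By Markov's inequality, with probability at least $1-n^{-2}$,
$$\prod_{i\le n}(c_*/c_0)(U_i)\ge n^{-2}e^{-4n\gamma^2}.$$

Let $\mathcal B=\{\theta:\|c_\theta-c_*\|_1\le n^{-4}\}$. For $\theta\in\mathcal B$, we have $\mathbb P_0(c_\theta<(1-1/n)c_*)\le2n^{-3}$. Hence $\prod_i(c_\theta/c_*)(U_i)\ge1/4$ with probability at least $1-2n^{-2}$. By Fubini's Theorem and Markov's inequality, with probability at least $1-4n^{-2}$ this holds on half the prior mass of $\mathcal B$. So $I_n\ge\Pi(\mathcal B)n^{-2}e^{-4n\gamma^2}/8$ eventually, a.s. Lemma 15 and Condition 2(iii.) finish the proof. ■

#### 3.1.3 Statement and Proof of Lemma 17

**Lemma 17** *For every elliptic copula density $c_0$, $tN(t)\to0$ and $\Omega(t)\to0$ as $t\to0$. Under Condition 3 or 4, $N(t)\lesssim\ln(1/t)$ and $\Omega(t)\lesssim t\ln(1/t)$.*

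**Proof.** The first limit follows from $b_0>0$ and dominated convergence. The distance in the definition of $\Omega$ equals $\|(c_0\circ\Gamma)\prod_k\Gamma_k'-c_0\|_1$. With a continuous function on the closed cube in place of $c_0$, it tends to zero uniformly in $\Gamma$. Since $g\mapsto(g\circ\Gamma)\prod_k\Gamma_k'$ is an isometry of $L_1$, the second limit follows by approximation.

For the rates, we find a function $v\ge1$ such that
$$b_0(H_0(y))\gtrsim\frac{h_0(y)}{v(y)},\qquad\Big\|\frac{\partial}{\partial y_1}c_0(u_1,\cdot)\Big\|_1\lesssim v(y_1),\qquad\int\frac{vh_0}{h_0+t}\lesssim\ln\frac1t.\tag{10}$$
Let $f$ be the joint density of $Y$ and the signs of $X$. Since $c_0(u_1,\cdot)$ is a conditional density, the norm in (10) is at most $2\mathbb E(|\partial\ln f/\partial y_1|\mid X_1)$. Also, $h_0$ has an exponential moment, so
$$\int\frac{h_0}{h_0+t}\le\inf_{T>0}\{2T+\mathbb P_0(|Y_1|>T)/t\}\lesssim\ln(1/t).$$

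*Under Condition 3.* Write $X=e^\tau Z$ and let $\phi$ be the standard normal density. With $z=e^{y-\tau}$, we have $h_0(y)=\mathbb E\,2z\phi(z)$. Take
$$v(y)=\mathbb E(1+Z_1^2\mid Y_1=y)=2-h_0'(y)/h_0(y).$$
The third bound in (10) holds because $\int h_0'/(h_0+t)=0$. For every $z>0$,
$$\Pr(|Z_1|\le z<|Z_2|)\gtrsim z\phi(z)/(1+z^2).$$
This is immediate for $z\le1$. For $z>1$, restrict to $z<|Z_2|<z+1/z$, where the conditional probability of $|Z_1|\le z$ is bounded below. Jensen's inequality now gives the first bound. Given $\tau$, the score with respect to $y_1$ is $1-Z_1(\Sigma_0^{-1}Z)_1$. Its absolute value has conditional mean $O(1+Z_1^2)$ given $(\tau,Z_1)$, which gives the second bound.

*Under Condition 4.* Take $v=1$. The score is bounded, by Lemma 11(i.). For $z$ below some $z_0\le-1$,
$$\Pr(\eta_1\le z<\eta_2)=\Pr(\eta_1\le z)-O(e^{2z})\gtrsim\kappa(z).$$
Hence $b_0(H_0(y))\gtrsim\int_{z\le z_0}p_0(y-z)\kappa(z)dz\gtrsim h_0(y)$, because $\ln p_0$ is Lipschitz. This proves (10).

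By (10) and the substitution $w=H_0(y)$, $N(t)\lesssim\int vh_0/(h_0+t)\lesssim\ln(1/t)$.

For $\Omega(t)$, the triangle inequality lets us transform one coordinate at a time, say the first. The distance is then at most
$$2t+\int_0^1\|c_0(\Gamma_1(u),\cdot)-c_0(u,\cdot)\|_1\,du,\qquad\text{where }|\Gamma_1(u)-u|\le2t.$$
The points with $b_0(|2u-1|)<8t$ have measure at most $9tN(t)$. Within $2t$ of any other point, $b_0\ge4t$, and hence $h_0\ge4t$ by (2). By Fubini's Theorem and (10), these other points contribute $O(t\int v\,1\{h_0\ge4t\})=O(t\ln(1/t))$. ■

### 3.2 Proof of Theorem 9

**Proof of Theorem 9.** Let $\hat I_n$ be $\int\mathbb P_\theta(R_n=\mathbf r)\Pi(d\theta)/\mathbb P_0(R_n=\mathbf r)$, evaluated at the observed ranks. Then $\hat I_n\ge\mathbb E_0(I_n\mid R_n)$.

Let $E_j$ be the event that the inequality in (4) fails for some $n\ge j$. The sigma algebras generated by $R_n$ increase with $n$, so Doob's maximal inequality gives
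$$\mathbb P_0\Big(\sup_n\mathbb P_0(E_j\mid R_n)>\tfrac12\Big)\le2\mathbb P_0(E_j)\to0.$$
Hence $\hat I_n\ge e^{-x_n/2}/2$ eventually, a.s. The argument after (5) therefore applies to $\hat\Pi_n$, provided the tests depend only on the ranks.

Keep $x_n,M_n,\delta$ from the proof of Theorem 5, enlarging $C_3$ if needed, and use Lemma 18. The parameter $\theta_*$ required there exists by Pinsker's inequality in case (i.), and by Lemma 14 otherwise. In case (i.), (6) bounds the separation (11) by $C\{tN(t)+2\delta+\Omega(\delta)\}$, which is arbitrarily small by Lemma 17. In the other cases, Lemma 17 shows that (11) is $O(\delta\ln n)$. ■

**Lemma 18** *Let $n\ge8$, let $\delta$ be smaller than a constant depending on $K$ and $\Sigma_0$, and put $t=120\delta$. Suppose that $N(ML^2+\ln n)\le n\delta^2$, and that some $\theta_*$ with $m_*\le M$ satisfies $\|c_*-c_0\|_1\le\delta$. Then there is a test based on $R_n$, with error probabilities $O(e^{-n\delta^2})$, of $c_0$ against all $\theta$ with $m\le M$ and*
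$$\|c_\theta-c_0\|_1>C\Big\{tN+\delta\Big(1+\frac{NML^2\ln n}{n\delta^2}\Big)+\Omega(\delta)\Big\}.\tag{11}$$

We first show that differences of densities are detected by Lipschitz functions. We then show that the ranks are close to one of a short list of transformations of the $U_i$. Both statements use the scale
$$\omega(u)=b_0(|2u-1|)+t,\qquad\Lambda(u)=\int_0^u\frac{dv}{\omega(v)}.$$
Note that $\Lambda(1)=N$ and $|\omega'|\le2$, so $\ln\omega$ is 2-Lipschitz as a function of $\Lambda$.

**Lemma 19** *For $\theta,\theta'\in\Theta(t,M)$, put $\Delta=c_\theta-c_{\theta'}$. There is $\varphi:[0,1]^K\to[-1,1]$ such that, with $\lambda=CML^2$,*
$$|\varphi(u)-\varphi(v)|\le\lambda\sum_k|\Lambda(u_k)-\Lambda(v_k)|,\qquad\int\varphi\Delta\ge\tfrac12\|\Delta\|_1-CtN.$$

**Proof.** Let $E=\{\omega\ge2t\}$, a compact subset of $(0,1)\setminus\{1/2\}$.

*Analytic continuation.* Fix $u\in E^K$ and a coordinate $k$. By (7), $h(y_j)\ge\omega(u_j)/16\ge t/8$ for all $j$. For real $a$,
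$$q(a+z)/q(a)=\exp\{Kz-e^{2a}(e^{2z}-1)/2\}.$$
Let $L_1$ be a large multiple of $L$, and let $|z|$ be at most a small multiple of $1/L_1$. If $e^{2a}\le L_1$, this ratio is within $1/4$ of one. Otherwise, by (3), both $q(a)$ and $|q(a+z)|$ are $O(e^{-L_1/8})$. Since $h$ is a location mixture of $q_m$, there is a radius $\varrho\asymp1/(ML)$ such that
$$|h(y_k+z)-h(y_k)|\le h(y_k)/4+CMe^{-L_1/8}\le h(y_k)/2\quad\text{for }|z|\le\varrho.$$
By Rouché's theorem, $Q$ extends analytically to the disc of radius $\varrho h(y_k)/2$ about $H(y_k)$, with values within $\varrho$ of $y_k$.

Such a change in $y_k$ changes $x'\Sigma^{-1}x$ by a relative amount $O(\varrho)$. If the constant in $\varrho$ is small, $r$ stays in the strip of Lemma 11(ii.). By (1), $\Delta$ is therefore analytic in $u_k$, and bounded by $CMt^{-K}$, on a disc of radius $4\sigma$. Here $\sigma$ is a small fixed multiple of $\omega(u_k)/(ML)$.

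*Control over the derivative.* A trigonometric polynomial $T$ of degree $d$ satisfies $\int_0^{2\pi}|T'|\le d\int_0^{2\pi}|T|$ (Zygmund, 1959, ch. X). Apply this to $g(\cos\vartheta)\sin\vartheta$, where $g$ is an algebraic polynomial of degree at most $d$, $d\ge1$. It gives
$$\int_{-1/2}^{1/2}|g'|\lesssim d\int_{-1}^1|g|.$$
On the interval of radius $\sigma$ about $u_k$, a Taylor polynomial $g$ of degree $O(L)$ satisfies $|\Delta-g|+\sigma|\partial_k\Delta-g'|\le t$. Integrating in the $k$th coordinate,
$$\int_{u_k-\sigma/2}^{u_k+\sigma/2}\omega|\partial_k\Delta|\lesssim ML^2\int_{u_k-\sigma}^{u_k+\sigma}(|\Delta|+t).$$
These intervals have $\Lambda$-length of order $1/(ML)$. Choose their centres to be a maximal subset of $E$ separated in $\Lambda$ by a small multiple of $1/(ML)$. The smaller intervals then cover $E$, and the larger ones have bounded overlap. Summing, and integrating over the other coordinates,
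$$\int_{E^K}\omega(u_k)|\partial_k\Delta|\,du\lesssim ML^2(\|\Delta\|_1+t).\tag{12}$$

*Construction of $\varphi$.* Put $\chi(u)=\prod_k\min\{1,\ln^+(\omega(u_k)/2t)\}$, which vanishes outside $E^K$. In the coordinates $z_k=\Lambda(u_k)$, define $F(z)=\chi(u)\Delta(u)\prod_k\omega(u_k)$, and extend it by zero to $\mathbb R^K$. The set $\{\omega<2et\}$ has length at most $2etN$, so $\|F\|_1\ge\|\Delta\|_1-CtN$. The function $F$ is Lipschitz, and (12) gives $\|\partial F/\partial z_k\|_1\le\lambda_1(\|\Delta\|_1+t)$ with $\lambda_1\asymp ML^2$.

Let $\mathcal A$ average over the centred cube of side $1/(K\lambda_1)$. Then $\|\mathcal AF-F\|_1\le(\|\Delta\|_1+t)/2$. The function $\varphi=\chi\,\mathcal A(\operatorname{sign}F)$ has Lipschitz constant $O(\lambda_1)$ in $z$, and
$$\int\varphi\Delta\,du=\int(\operatorname{sign}F)\,\mathcal AF\,dz\ge\|F\|_1-\tfrac12(\|\Delta\|_1+t).\qquad■$$

Under the hypotheses of Lemma 18, $J=\lceil n\delta^2/\ln n\rceil$ satisfies $N\le J\le n\delta^2$. Divide $[0,1]$ into $J$ bins of $\Lambda$-length $N/J$. On a bin, $\omega$ varies by a factor at most $e^2$, so the lengths of adjacent bins differ by a factor at most $e^4$.

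Let $\mathcal G$ be the set of increasing bijections $\Gamma$ of $[0,1]$ which:

- interpolate linearly values in $n^{-1}\mathbb Z$ at a subset of the bin endpoints;
- have slopes in $[1/2,3/2]$;
- satisfy $\int|\Gamma'-1|\le2\delta$.

Then $\ln\#\mathcal G\le J\ln(n+2)\lesssim n\delta^2$.

**Lemma 20** *Under the hypotheses of Lemma 18, let $F_n$ be the empirical distribution function of iid uniform variables $V_1,\dots,V_n$. With probability $1-O(e^{-n\delta^2})$, we have $\sup_u|F_n(u)-u|\le\delta$ and there is $\Gamma\in\mathcal G$ such that*
$$\frac1n\sum_i\min\{1,\lambda|\Lambda(F_n(V_i))-\Lambda(\Gamma(V_i))|\}\lesssim\bar\delta:=\delta(1+\lambda N/J).$$

**Proof.** Let $\bar F$ interpolate $F_n$ linearly at the bin endpoints. Let $n_j$ be the number of points in bin $j$, and let $d_j$ be their Kolmogorov distance from the uniform law on that bin, with $d_j=0$ for an empty bin.

The Dvoretzky-Kiefer-Wolfowitz inequality (Massart, 1990) states that $\Pr(n_jd_j^2>x\mid n_j)\le2e^{-2x}$. Given the counts, the $d_j$ are independent and $\mathbb Ee^{n_jd_j^2}\le3$. With the stated probability,
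$$\sup_u|F_n(u)-u|\le\delta,\qquad\sum_jn_jd_j^2\le3n\delta^2,\qquad\int|\bar F'-1|\le2\delta.$$
The last bound is Hoeffding's inequality applied to the $2^J$ unions of bins.

To control the slopes we use Lipschitz truncation (cf. Acerbi and Fusco, 1984). Call a bin regular if the average of $|\bar F'-1|$ over every interval containing it is at most $\gamma=1/(2+2e^4)$. The other bins are covered by intervals with average above $\gamma$, which can be chosen to overlap at most twice. Their total length is therefore at most $4\delta/\gamma$, and they contain a fraction $O(\delta)$ of the sample.

Let $\Gamma$ equal $\bar F$ on regular bins, and interpolate $\bar F$ linearly across each maximal run of the other bins. If no bin is regular, $\Gamma$ is the identity. Otherwise each run has a regular neighbour, so the average of $|\bar F'-1|$ over the run is at most $\gamma(1+e^4)=1/2$. Interpolation does not increase $\int|\bar F'-1|$. Hence $\Gamma\in\mathcal G$.

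For $u$ in a regular bin $j$,
$$|F_n(u)-\Gamma(u)|\le n_jd_j/n\lesssim\omega(u)d_jN/J.$$
Both $F_n(u)$ and $\Gamma(u)$ are within $2\delta$ of $u$, where $\omega\ge\omega(u)/2$. Their $\Lambda$-distance is thus $O(d_jN/J)$. Finally, $\sum_jn_jd_j/n\le\sqrt3\,\delta$ by the Cauchy-Schwarz inequality. ■

**Proof of Lemma 18.** Let $\hat U_i$ be the vector of ranks of the $i$th observation, divided by $n$. Under any copula, we may assume that the conclusion of Lemma 20 holds in every coordinate, with a random $\hat\Gamma\in\mathcal G^K$.

*Control outside $\Theta(t,M)$.* Apply the first stage of the proof of Lemma 12 to the $\hat U_i$. The indicator of $\{W_1\le w_j<W_2\}$ changes only if $U_{i1}$ or $U_{i2}$ is within $\delta$ of $(1\pm w_j)/2$. This concerns a fraction at most $16\delta$ of the sample. By Hoeffding's inequality, all the frequencies are within $17\delta$ of the corresponding probabilities, except with probability $O(t^{-1}e^{-2n\delta^2})=O(e^{-n\delta^2})$. Since $b_0(w_j)\ge60\delta$, (8) shows that the decision is then correct. For small $\delta$, the same reasoning applies to the orthant frequencies.

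*Control inside $\Theta(t,M)$.* For small $\delta$, the bound $\|c_*-c_0\|_1\le\delta$ implies $\theta_*\in\Theta(t,M)$. For each centre $c_j$ of Lemma 13, let $\varphi_j$ be given by Lemma 19 for $c_j-c_*$. Define the rank statistic
$$T_n=\max_j\max_{\Gamma\in\mathcal G^K}\Big\{\frac1n\sum_i\varphi_j(\Gamma^{-1}(\hat U_i))-\int\varphi_jc_0\Big\}.$$
Each $\Gamma_k^{-1}$ has slope at most 2 and moves points by at most $2\delta$, so it is 4-Lipschitz on the scale $\Lambda$. By Lemma 20, uniformly in $j$ and $\Gamma$,
$$\frac1n\sum_i\varphi_j(\Gamma^{-1}(\hat U_i))=\frac1n\sum_i\varphi_j(\Gamma^{-1}(\hat\Gamma(U_i)))+O(\bar\delta).\tag{13}$$
The number of possible triples $(j,\Gamma,\hat\Gamma)$ is $e^{O(n\delta^2)}$. By Hoeffding's inequality, except with probability $O(e^{-n\delta^2})$, the averages on the right are within $O(\delta)$ of their expectations for all fixed triples at once.

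Under $c_0$, each expectation is within $2\Omega(\delta)$ of $\int\varphi_jc_0$, because total variation is invariant under bijections. Hence $T_n\le C'\bar\delta+2\Omega(\delta)$ for a constant $C'$. Reject when this bound is exceeded.

Under $\theta\in\Theta(t,M)$, take in (13) the centre nearest to $c_\theta$ and $\Gamma=\hat\Gamma$. Then
$$T_n\ge\int\varphi_j(c_\theta-c_0)-O(\bar\delta)\ge\tfrac12\|c_\theta-c_0\|_1-O(tN+\bar\delta).$$
Since $\lambda N/J\lesssim NML^2\ln n/(n\delta^2)$, the test rejects under (11) if $C$ is large. ■

### 3.3 Proof of Remaining Results

**Proof of Proposition 6.** In both cases, $p_0$ and $h_0$ have finite mean and finite entropy. Under $c_0$, $r_0(U)$ has density $p_0$, so (1) shows that $\int c_0|\ln c_0|<\infty$.

*Semicontinuity.* Fix $m$, let $\Sigma\in\mathcal C_0$, and write $w_k=|2u_k-1|$. We claim that
$$-\ln c_\theta(u)\le C_m\sum_k\Big\{\ln\frac2{1-w_k}+|Q(w_k)|+\Big|Q\Big(\frac{1+w_k}2\Big)\Big|\Big\}.\tag{14}$$
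Let $w=\max_kw_k$, $\gamma=(1-w)/2$, $y=Q(w)$ and $y'=Q(w+\gamma)$. Under $\theta$, write $Y_1=\tau+\varepsilon$, with $\tau\sim P$ and $\varepsilon=\xi/m+\eta_1$. For $A=C\ln(1/\gamma)$, the event $\{\varepsilon\ge-A,\ e^{2m\varepsilon}\le A\}$ has probability at least $1-\gamma/2$. The event $\{y<Y_1\le y'\}$ has probability $\gamma$. Hence
$$P\{s:\ s\le y'+A,\ e^{2m(y-s)}\le A\}\ge\gamma/2.$$
As $0\le r-y\lesssim1$, the form of $q$ gives $-\ln p(r)\le C_m(A+y'-y)$. Together with (1) and $h\lesssim m$, this proves (14).

Let $\theta_j\to\theta=(\Sigma_0,m,P)$ in $\Theta_1$. Then $c_{\theta_j}\to c_\theta$ a.e., and $Q_j\to Q$ in $L_1(0,1)$. Since $c_0$ has uniform marginals, the right sides of (14) are uniformly integrable under $c_0$. Fatou's lemma gives $\limsup_jD(c_0,c_{\theta_j})\le D(c_0,c_\theta)$. This proves (i.). It also reduces (ii.) to finding $\theta_*=(\Sigma_0,m,P_*)\in\Theta_1$ with $D(c_0,c_*)$ arbitrarily small.

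*Approximation.* Let $a=2^{-j}$ and $m=a^{-2}$. Let $P_*$ have density $p_a$, the convolution of $p_0$ with $e^{-|z|/a}/(2a)$. Then $\ln p_a$ and $\ln p_*$ are $1/a$-Lipschitz, and $\ln p_*\ge\ln p_a-O(a)$ by Jensen's inequality.

The Laplace kernel has mean zero, and $\|H_0(\cdot-z)-H_0+zh_0\|_1$ is at most $2|z|$ and is $o(|z|)$ as $z\to0$. Therefore
$$\|Q_*-Q_0\|_1=\|H_*-H_0\|_1=o(a)+O(1/m)=o(a).$$
Convolution increases entropy, so $\int h_*\ln h_*\le\int h_0\ln h_0$. Under $c_0$, each $Q_*(W_k)$ has density $h_*$. Taking expectations of logarithms in (1),
$$D(c_0,c_*)\le\int p_0\ln\frac{p_0}{p_*}+\frac Ca\|Q_*-Q_0\|_1\le\int p_0\ln\frac{p_0}{p_a}+o(1).$$
Let $\bar p_a$ be the histogram of $p_0$ on the dyadic grid of mesh $a$. Convergence of relative entropy along refining partitions gives $D(p_0,\bar p_a)\to0$, and so $\ln(p_0/\bar p_a)\to0$ in $L_1(p_0)$. Since $p_a\ge\bar p_a/(2e)$, the functions $\ln^+(p_0/p_a)$ are uniformly integrable under $p_0$. They tend to zero in probability, because $p_a\to p_0$ in $L_1$. This proves (ii.).

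*Support of the Dirichlet process.* Finitely supported laws are dense in the Wasserstein distance. Given one, take small disjoint intervals around its atoms. With positive probability, $P$ gives them nearly the required masses and gives the remainder arbitrarily small mass. The normalized restriction of $P$ to the remainder is independent of these masses, and it has a finite mean a.s. if $G$ does. The last assertion follows. ■

**Proof of Theorem 7.** Take $p_0(r)=1/(\pi\cosh r)$. Let $\psi\ne0$ be smooth, with compact support in $(0,1)$ and integral zero. For $\iota\in\{0,1\}^J$, put
$$p_\iota(r)=p_0(r)+aJ^{-\beta}\sum_{j=0}^{J-1}\iota_j\psi(Jr-j).$$
For large $B$ and small $a$, these densities are in $\mathcal H(\beta,B)$. The functions $\ln(p_\iota/p_0)$ are $O(aJ^{-\beta})$ and uniformly Lipschitz.

We have $h_\iota=h_0$ on $[1,\infty)$. On $[-1,1]$, since $\int\psi=0$, the difference is at most $CJ^{-\beta}$ times the $L_1$ modulus of continuity of $\kappa$ at $1/J$. For $y\le-1$, it is $O(J^{-\beta-1}e^y)$, while $h_0(y)\gtrsim e^y$. Thus $\sup|\ln(h_\iota/h_0)|=o(J^{-\beta})$ uniformly in $\iota$. By Lemma 16, uniformly in $u$ and $\iota$,
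$$c_\iota(u)=c_0(u)\,\frac{p_\iota}{p_0}(r_0(u))\,\{1+o(J^{-\beta})\}.$$
Since $r_0(U)$ has density $p_0$ under $c_0$,
$$\|c_\iota-c_{\iota'}\|_1=\|p_\iota-p_{\iota'}\|_1+o(J^{-\beta}),\qquad D(c_\iota,c_{\iota'})\lesssim a^2J^{-2\beta}.$$
The Varshamov-Gilbert lemma gives at least $2^{J/8}$ vectors $\iota$ at mutual Hamming distance at least $J/8$. Their copula densities are separated by a multiple of $aJ^{-\beta}$. With $J=\lceil n^{1/(2\beta+1)}\rceil$, the divergences between the product measures are $O(a^2J)$. For small $a$, Fano's inequality (e.g. Tsybakov, 2009, ch. 2) gives the result. ■

**Proof of Proposition 8.** Let $\theta_1$ correspond to $V\sim\chi^2_1$, the Cauchy copula, and give it prior mass $1/2$. It differs from $c_0$, and $d=D(c_0,c_{\theta_1})<\infty$ by (14). For $j\ge2$, let $\theta_j$ have the mixing law that puts mass $1-1/j$ at $0$ and mass $1/j$ at a point $s_j>0$. Give it prior mass $\pi_j\propto e^{-j^3}$. These mixing laws converge weakly to the true one, and $V\le1$ under each. The prior thus has the stated support and tail.

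Let $E_j=\{W_1>1-1/(2j),\ W_2<1/4\}$. Then $\mathbb P_0(E_j)=1/(8j)$. As $s_j\to\infty$, the two components separate at $W_k=1-1/j$, so $\mathbb P_{\theta_j}(E_j)\to0$. Let $E_{n,j}$ be the event that at least $n/(16j)$ observations fall in $E_j$. Choose $s_j$ so large that, for all $n$,
$$\mathbb P_{\theta_j}(E_{n,j})\le2^n\,\mathbb P_{\theta_j}(E_j)^{n/(16j)}\le e^{-(d+2)n}.$$
Under $c_0$, Chernoff's bound shows that a.s., for large $n$, $E_{n,j}$ occurs for all $2\le j\le\sqrt n$. Writing $L_{n,j}$ for the likelihood of $\theta_j$,
$$\mathbb E_0\Big[\sum_{2\le j\le\sqrt n}\pi_jL_{n,j}1_{E_{n,j}}+\sum_{j>\sqrt n}\pi_jL_{n,j}\Big]\lesssim e^{-(d+2)n}.$$
Hence $\sum_{j\ge2}\pi_jL_{n,j}\le e^{-(d+1)n}$ eventually, a.s. By the strong law, $L_{n,1}=e^{-(d+o(1))n}$. Therefore $\Pi_n(\{\theta_1\})\to1$ a.s. ■
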